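\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\QD}{\mathcal{QD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\oc}{\overline{\mathbf{c}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\OL}{\overline{L}}

\title{$\QD$-Learning: A Short Convergence Proof\\ Through a Laplacian Corrector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Kar, Moura and Poor that $\QD$-learning, a consensus + innovations form of $Q$-learning over a random network, converges almost surely (a.s.) to the optimal $Q$-factors at every agent. Solving one linear equation in the mean Laplacian turns the differences between the agents' costs into martingale noise. The theorem then follows from one supermartingale and a deterministic contraction argument. The proof needs no preliminary boundedness or consensus theorem, no analysis of the network-averaged iterate, and no result from stochastic approximation. It also weakens the hypotheses: second moments of the costs suffice, and the decay exponents of the two weight sequences may be arbitrarily close.
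\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Consider $N$ agents that observe the same controlled Markov chain but incur different random costs. They want a policy that minimizes the discounted average of their costs, although each agent sees only its own cost and talks only to its current neighbors in a random graph. For this problem Kar, Moura and Poor~\cite{KMP} introduced $\QD$-learning, in which a local $Q$-learning step~\cite{WD} (the innovation) is combined with a step toward the neighbors' estimates (the consensus). Their main theorem says that every agent learns the optimal value function a.s.

The proof in~\cite{KMP} has three stages. The iterates are first shown to be bounded, by extending a rescaling argument of Tsitsiklis~\cite{Tsi}. The agents are next shown to agree asymptotically. This stage imports two lemmas on mixed time-scale recursions from~\cite{KMP2}, and it is the reason for assuming cost moments of order $2+\varepsilon_1$ and a gap larger than $1/(2+\varepsilon_1)$ between the weight exponents. Finally, the network average is analyzed as a perturbation of centralized $Q$-learning.

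The closest later analyses have a similar plan. Xie, Mou and Sundaram~\cite{XMS} pass through boundedness and consensus to reach a neighborhood of the optimum on directed graphs. Lim and Lee~\cite{LL} bound the iterates, the disagreement and the error of the average in turn. They obtain finite-time estimates for a related algorithm with a constant step size, a fixed graph and bounded rewards. The recent Byzantine-resilient scheme of Lee and Panagou~\cite{LP} keeps the moment and exponent conditions of~\cite{KMP}. We know of no earlier proof of the full theorem that avoids the three stages.

The proof given here compares the iterates directly with a reference process of the form
\[
\text{optimal $Q$-factor}\;+\;\frac{\text{innovation weight}}{\text{consensus weight}}\cdot\bh\;+\;\text{filtered martingale noise}.
\]
The fixed vector $\bh$, which we call the \emph{corrector}, is chosen so that the consensus step acting on the middle term cancels, in conditional mean, the deviation of each agent's cost from the network average. The last two terms tend to zero. Moreover, the sup-norm distance from the iterates to the reference obeys a contraction inequality on each sample path. Boundedness, consensus and optimality therefore come out together.

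Several ingredients are borrowed. Comparing $Q$-learning with a recursion whose value function is frozen at the optimum is the method of Szepesv\'ari and Littman~\cite{SL}. We use it in a form close to that of Wainwright~\cite{Wai}, who exploits the fact that each sampled Bellman operator is a contraction. An expression of the same form as our middle term describes the first-order disagreement in decentralized gradient descent; see Versini, Mangold and Dieuleveut~\cite{VMD}. Removing a bias by solving a Poisson equation is a classical device for Markovian noise~\cite{BMP}. The contribution of this paper is to apply such a correction across a random network, where it replaces the whole mixed time-scale analysis. The only results quoted without proof are the Bellman optimality equation and the a.s.\ convergence of a nonnegative supermartingale to a finite limit.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:model} describes the decision problem. Section~\ref{sec:alg} states the algorithm and the theorem. Section~\ref{sec:int} proves two elementary lemmas, and Section~\ref{sec:conv} derives the theorem from them. Section~\ref{sec:concl} concludes.

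\subsection{Notation}\label{sec:not}

Bold symbols are vectors in $\mathbb{R}^N$, with one component per agent. We write $\one$ for the all-ones vector, $I$ for the identity matrix, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the sup norm. Time is $t=0,1,2,\dots$, and $\{\F_t\}$ is a filtration of the underlying probability space.

\textbf{Spectral graph theory}: A \emph{Laplacian} $L$ is the degree matrix minus the adjacency matrix of a simple undirected graph on the $N$ agents. It is symmetric and positive semidefinite, and $L\one=\mathbf{0}$. Its eigenvalues are at most $N$, because $NI-\one\one^T-L$ is the Laplacian of the complementary graph. Hence
\begin{equation}\label{eq:L2}
\|L\by\|^2\le N\,\by^TL\by\qquad\text{for all }\by.
\end{equation}
If $\alpha,\beta\ge0$ and $\alpha+N\beta\le1$, then $(1-\alpha)I-\beta L$ has nonnegative entries and row sums $1-\alpha$, so
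\begin{equation}\label{eq:Linf}
\big\|\big((1-\alpha)I-\beta L\big)\by\big\|_\infty\le(1-\alpha)\|\by\|_\infty\qquad\text{for all }\by.
\end{equation}
The second smallest eigenvalue of a symmetric matrix is denoted by $\lambda_2(\cdot)$.

\section{System Model}\label{sec:model}

The state set $\mathcal{X}$ and the action set $\mathcal{U}$ are finite. When action $u$ is taken in state $i$, the next state is $j$ with probability $p^u_{i,j}$, and the agents incur a random cost vector with mean $\oc_{i,u}\in\mathbb{R}^N$. Write $x_t$, $u_t$ and $\bc_t=(c^1_t,\dots,c^N_t)^T$ for the state, action and costs at time $t$. For a discount factor $\gamma\in(0,1)$, the optimal value function is
\[
V^*_i=\min_{\pi:\mathcal{X}\to\mathcal{U}}\ \E^\pi\Big[\sum_{t\ge0}\gamma^t\,\frac1N\one^T\bc_t\ \Big|\ x_0=i\Big],
\]
where $\E^\pi$ refers to the actions $u_t=\pi(x_t)$. The optimal $Q$-factors are
\begin{equation}\label{eq:Qstar}
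Q^*_{i,u}=\frac1N\one^T\oc_{i,u}+\gamma\sum_{j\in\mathcal{X}}p^u_{i,j}V^*_j .
\end{equation}
The Bellman optimality equation~\cite[Ch.~6]{Put} states that
\begin{equation}\label{eq:bellman}
V^*_i=\min_{u\in\mathcal{U}}Q^*_{i,u},
\end{equation}
and a stationary policy that attains this minimum in every state is optimal.

\section{$\QD$-learning: Algorithm and Assumptions}\label{sec:alg}

We say that the pair $(i,u)$ is \emph{visited} at time $t$ if $(x_t,u_t)=(i,u)$. Let $k_{i,u}(t)$ count its visits strictly before $t$. Put
\[
a_k=\frac{a}{(k+1)^{\tau_1}},\qquad b_k=\frac{b}{(k+1)^{\tau_2}},
\]
and define the innovation and consensus weights by
\[
\big(\alpha_{i,u}(t),\beta_{i,u}(t)\big)=
\begin{cases}
(a_k,b_k)\text{ with }k=k_{i,u}(t),&\text{if $(i,u)$ is visited at time $t$},\\
(0,0),&\text{otherwise}.
\end{cases}
\]
The communication graph at time $t$ has Laplacian $L_t$, and $\Omega_n(t)$ is the set of neighbors of agent $n$ in it.

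\textbf{$\QD$-learning}~\cite{KMP}: Starting from arbitrary values $Q^n_{i,u}(0)$, agent $n$ sets $V^n_i(t)=\min_{u}Q^n_{i,u}(t)$ and computes
\begin{align*}
Q^n_{i,u}(t+1)=Q^n_{i,u}(t)&-\beta_{i,u}(t)\sum_{l\in\Omega_n(t)}\big(Q^n_{i,u}(t)-Q^l_{i,u}(t)\big)\\
&+\alpha_{i,u}(t)\big(c^n_t+\gamma V^n_{x_{t+1}}(t)-Q^n_{i,u}(t)\big).
\end{align*}
Stacking the agents' values into vectors $\bQ_{i,u}(t)$ and $\bV_i(t)$ gives
\begin{equation}\label{eq:QD}
\bQ_{i,u}(t+1)=A_{i,u}(t)\bQ_{i,u}(t)+\alpha_{i,u}(t)\big(\bc_t+\gamma\bV_{x_{t+1}}(t)\big),
\end{equation}
where $A_{i,u}(t)=(1-\alpha_{i,u}(t))I-\beta_{i,u}(t)L_t$. We make the following assumptions.

\textbf{(A.1)}: \emph{The pair $(x_t,u_t)$ is $\F_t$-measurable and $\bc_t$ is $\F_{t+1}$-measurable. For some constant $K_0$,}
\[
\mathbb{P}(x_{t+1}=j\mid\F_t)=p^{u_t}_{x_t,j},\qquad
\E[\bc_t\mid\F_t]=\oc_{x_t,u_t},\qquad
\E\big[\|\bc_t\|^2\mid\F_t\big]\le K_0 .
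\]

\textbf{(A.2)}: \emph{The Laplacian $L_t$ is $\F_{t+1}$-measurable, and $\E[L_t\mid\F_t]=\OL$ for a fixed matrix $\OL$ with $\lambda_2(\OL)>0$.}

\textbf{(A.3)}: \emph{Almost surely, every state-action pair is visited infinitely often.}

\textbf{(A.4)}: \emph{The constants satisfy $a,b>0$, $\ 1/2<\tau_1\le1$ and $0<\tau_2<\tau_1$.}

\begin{remark}\label{rem:hyp}
These assumptions follow from (M.1)--(M.5) of~\cite{KMP}. In (M.1), the costs are independent of $\F_t$ given the current state-action pair, and the cost distribution of each pair has a finite moment of order $2+\varepsilon_1$. There are finitely many pairs, so the bound $K_0$ exists; the rest of (A.1) is part of (M.1). In (M.2), the Laplacians are identically distributed, $L_t$ is independent of $\F_t$, and $\lambda_2(\E[L_t])>0$, which gives (A.2). Assumption (M.4) is (A.3). Assumption (M.5) imposes (A.4) with the stronger bound $\tau_2<\tau_1-1/(2+\varepsilon_1)$. Assumption (M.3), the conditional independence of the graph and the costs, is not needed.
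\end{remark}

\subsection{Main Result}

By Remark~\ref{rem:hyp} and~\eqref{eq:bellman}, the following statement contains the main theorem of~\cite[Sec.~III-A]{KMP}. It is proved in Section~\ref{sec:conv}.

\begin{theorem}\label{th:main}
Under (A.1)--(A.4), almost surely, for every agent $n$ and every pair $(i,u)$,
\[
\lim_{t\to\infty}Q^n_{i,u}(t)=Q^*_{i,u}\qquad\text{and}\qquad\lim_{t\to\infty}V^n_i(t)=V^*_i .
\]
\end{theorem}

Since $\mathcal{X}\times\mathcal{U}$ is finite, it follows that every agent's greedy policy is optimal for all large $t$, a.s.

\section{Intermediate Approximation Results}\label{sec:int}

The first lemma is the only probabilistic estimate in the paper. It is a version of the lemma on noise-driven linear recursions in~\cite[Sec.~IV]{KMP}, proved with the supermartingale of Robbins and Siegmund~\cite{RS}. It allows arbitrary dependence between the noise and the current Laplacian, which our application requires, and it assumes no connectivity.

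\begin{lemma}\label{lm:noise}
Let $K$ and $S$ be constants. Let $\alpha_t,\beta_t\ge0$ be $\F_t$-measurable, with $\alpha_t+N\beta_t\le1$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\le S$ a.s. Let the Laplacian $L_t$ and the vector $\bw_t$ be $\F_{t+1}$-measurable, with $\E[\bw_t\mid\F_t]=\mathbf{0}$ and $\E[\|\bw_t\|^2\mid\F_t]\le K$. Then the process
\[
\bz_0=\mathbf{0},\qquad \bz_{t+1}=\big((1-\alpha_t)I-\beta_tL_t\big)\bz_t+\alpha_t\bw_t
\]
tends to $\mathbf{0}$ a.s.
\end{lemma}

\begin{IEEEproof}
By induction, each $\bz_t$ is square integrable. Omitting the index $t$ on the right, write $\bz_{t+1}=(1-\alpha)\bz+(\alpha\bw-\beta L\bz)$. Then
\[
\|\bz_{t+1}\|^2\le(1-\alpha)^2\|\bz\|^2+2\alpha(1-\alpha)\bz^T\bw+2\alpha^2\|\bw\|^2
+2\beta\big[\beta\|L\bz\|^2-(1-\alpha)\bz^TL\bz\big].
\]
The bracket is nonpositive by~\eqref{eq:L2}, since $N\beta\le1-\alpha$. Therefore
\[
\E\big[\|\bz_{t+1}\|^2\mid\F_t\big]\le(1-\alpha_t)\|\bz_t\|^2+2K\alpha_t^2 ,
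\]
which says that
\[
\|\bz_t\|^2+\sum_{s<t}\alpha_s\|\bz_s\|^2+2K\Big(S-\sum_{s<t}\alpha_s^2\Big)
\]
is a nonnegative supermartingale. It has a finite limit a.s. Its second and third terms are then monotone and bounded, so $\sum_s\alpha_s\|\bz_s\|^2<\infty$ and $\|\bz_t\|^2$ converges. As $\sum_s\alpha_s=\infty$, the limit of $\|\bz_t\|^2$ is zero.
\end{IEEEproof}

The second lemma is the familiar deterministic step in convergence proofs for asynchronous $Q$-learning; compare~\cite{Tsi,SL} and~\cite[Sec.~V-C]{KMP}.

\begin{lemma}\label{lm:det}
For $m$ in a finite set and $t\ge t_0$, let $d_m(t)\ge0$ and $\alpha_m(t)\in[0,1]$, with $\sum_t\alpha_m(t)=\infty$. Put $d(t)=\max_m d_m(t)$. If $0<\gamma<1$, $\varepsilon_t\to0$ and
\begin{equation}\label{eq:det}
d_m(t+1)\le\big(1-\alpha_m(t)\big)d_m(t)+\alpha_m(t)\big(\gamma d(t)+\varepsilon_t\big)
\end{equation}
for all $m$ and $t\ge t_0$, then $d(t)\to0$.
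\end{lemma}

\begin{IEEEproof}
Choose $B\ge d(t_0)$ with $\varepsilon_t\le(1-\gamma)B$ for all $t\ge t_0$. By~\eqref{eq:det} and induction, $d(t)\le B$. Thus $r=\limsup_t d(t)$ is finite. Let $\theta>\gamma r$. For all large $t$ we have $\gamma d(t)+\varepsilon_t\le\theta$, and so
\[
d_m(t+1)-\theta\le\big(1-\alpha_m(t)\big)\big(d_m(t)-\theta\big).
\]
Since $\prod_{s\ge t}(1-\alpha_m(s))=0$ for every $t$, we get $\limsup_t d_m(t)\le\theta$ for every $m$. Hence $r\le\theta$. Letting $\theta$ decrease to $\gamma r$ gives $r\le\gamma r$, so $r=0$.
\end{IEEEproof}

\section{Convergence of $\QD$-learning}\label{sec:conv}

Section~\ref{sub:ref} constructs the reference process, and Section~\ref{sub:comp} shows that the iterates approach it. Fix $k_0$ such that $a_k+Nb_k\le1$ for all $k\ge k_0$. Let $t_0$ be the first time at which $k_{i,u}(t)\ge k_0$ for every pair $(i,u)$. By (A.3), $t_0$ is finite a.s.

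\subsection{$\QD$-learning: Reference Dynamics}\label{sub:ref}

The reference process has the desired limit. Up to a vanishing error in the innovation, it obeys~\eqref{eq:QD} with the agents' value estimates replaced by $V^*$.

\begin{lemma}\label{lm:ref}
For each pair $(i,u)$ there are processes $\bR_{i,u}(t)$ and $\be_{i,u}(t)$ such that, a.s., $\bR_{i,u}(t)\to Q^*_{i,u}\one$, $\be_{i,u}(t)\to\mathbf{0}$, and for all $t\ge t_0$,
\begin{equation}\label{eq:ref}
\bR_{i,u}(t+1)=A_{i,u}(t)\bR_{i,u}(t)+\alpha_{i,u}(t)\big(\bc_t+\gamma V^*_{x_{t+1}}\one-\be_{i,u}(t)\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By (A.2), the kernel of the symmetric matrix $\OL$ is spanned by $\one$, so its range is $\one^\perp$. For each pair we may therefore fix a deterministic corrector $\bh_{i,u}$ with
\begin{equation}\label{eq:h}
\OL\,\bh_{i,u}=\oc_{i,u}-\Big(\frac1N\one^T\oc_{i,u}\Big)\one .
\end{equation}
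Define the $\F_{t+1}$-measurable vector
\begin{equation}\label{eq:w}
\bw_t=\bc_t+\big(\gamma V^*_{x_{t+1}}-Q^*_{x_t,u_t}\big)\one-L_t\bh_{x_t,u_t}.
\end{equation}
By (A.1), (A.2), \eqref{eq:Qstar} and~\eqref{eq:h}, $\E[\bw_t\mid\F_t]=\mathbf{0}$. The difference $\bw_t-\bc_t$ ranges over a fixed finite set, so $\E[\|\bw_t\|^2\mid\F_t]$ is bounded by a constant.

Now fix $(i,u)$ and drop it from the subscripts. Apply Lemma~\ref{lm:noise} to $\bw_t$, using the weights $\alpha(t),\beta(t)$ when $k(t)\ge k_0$ and zero weights before. These weights are $\F_t$-measurable, and by (A.3)--(A.4) they satisfy the hypotheses with $S=\sum_ka_k^2$. We obtain a process $\bz(t)\to\mathbf{0}$ a.s.\ with
\begin{equation}\label{eq:z}
\bz(t+1)=A(t)\bz(t)+\alpha(t)\bw_t\qquad(t\ge t_0).
\end{equation}
Put $\rho_k=a_k/b_k$ and $\eta_k=(\rho_k-\rho_{k+1})/a_k-\rho_k$, and define
\[
\bR(t)=Q^*\one+\rho_{k(t)}\bh+\bz(t),\qquad \be(t)=\eta_{k(t)}\bh .
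\]
Since $0<\tau_1-\tau_2\le1$, we have $\rho_k\downarrow0$ and $\rho_{k+1}/\rho_k\ge(k+1)/(k+2)$. Since also $\tau_1\le1$,
\[
0\le\frac{\rho_k-\rho_{k+1}}{a_k}\le\frac{\rho_k}{(k+2)a_k}\le\frac{\rho_k}{a},
\]
so $\eta_k\to0$. As $k(t)\to\infty$ a.s., both asserted limits follow.

It remains to check~\eqref{eq:ref}. If $(i,u)$ is not visited at time $t\ge t_0$, both sides equal $\bR(t)$. If it is visited, let $k=k(t)$, so that $k(t+1)=k+1$ and $A(t)=(1-a_k)I-b_kL_t$. Using $L_t\one=\mathbf{0}$ and $b_k\rho_k=a_k$, and then \eqref{eq:w}--\eqref{eq:z}, we find
\begin{align*}
&A(t)\bR(t)+a_k\big(\bc_t+\gamma V^*_{x_{t+1}}\one\big)\\
&\qquad=Q^*\one+(1-a_k)\rho_k\bh+A(t)\bz(t)+a_k\big(\bc_t+(\gamma V^*_{x_{t+1}}-Q^*)\one-L_t\bh\big)\\
&\qquad=Q^*\one+(1-a_k)\rho_k\bh+\bz(t+1)\\
&\qquad=\bR(t+1)+a_k\eta_k\bh .
\end{align*}
This is~\eqref{eq:ref}.
\end{IEEEproof}

\subsection{$\QD$-learning: Pathwise Comparison}\label{sub:comp}

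\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Fix a sample path on which every pair is visited infinitely often and the conclusions of Lemma~\ref{lm:ref} hold for every pair. Let $\bD_{i,u}(t)=\bQ_{i,u}(t)-\bR_{i,u}(t)$. When~\eqref{eq:ref} is subtracted from~\eqref{eq:QD}, the costs cancel: for $t\ge t_0$,
\begin{equation}\label{eq:D}
\bD_{i,u}(t+1)=A_{i,u}(t)\bD_{i,u}(t)+\alpha_{i,u}(t)\Big(\gamma\big(\bV_{x_{t+1}}(t)-V^*_{x_{t+1}}\one\big)+\be_{i,u}(t)\Big).
\end{equation}
Put $d_{i,u}(t)=\|\bD_{i,u}(t)\|_\infty$, $d(t)=\max_{i,u}d_{i,u}(t)$ and
\[
\delta_t=\max_{i,u}\Big(\|\bR_{i,u}(t)-Q^*_{i,u}\one\|_\infty+\|\be_{i,u}(t)\|_\infty\Big),
\]
so that $\delta_t\to0$. By~\eqref{eq:bellman} and the inequality $|\min f-\min g|\le\max|f-g|$, every state $j$ satisfies
\begin{equation}\label{eq:V}
\|\bV_j(t)-V^*_j\one\|_\infty\le\max_{v\in\mathcal{U}}\|\bQ_{j,v}(t)-Q^*_{j,v}\one\|_\infty\le d(t)+\delta_t .
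\end{equation}
Take sup norms in~\eqref{eq:D} and use~\eqref{eq:Linf} and~\eqref{eq:V}. For $t\ge t_0$ this gives
\[
d_{i,u}(t+1)\le\big(1-\alpha_{i,u}(t)\big)d_{i,u}(t)+\alpha_{i,u}(t)\big(\gamma d(t)+2\delta_t\big).
\]
Since $\sum_t\alpha_{i,u}(t)=\sum_ka_k=\infty$, Lemma~\ref{lm:det} yields $d(t)\to0$. Both limits in the theorem now follow from~\eqref{eq:V}.
\end{IEEEproof}

\begin{remark}
The condition $\tau_2>0$ was used only to find $k_0$, so the proof also covers a constant consensus weight $b<1/N$. At the other end, $\tau_2=\tau_1$ cannot be allowed. Take one state, one action, two agents joined by a permanent link, and the deterministic costs $\bc_t=(1,-1)^T$. Then $Q^*=0$, but for $\tau_2=\tau_1$ the nonzero vector $(1,-1)^T/(1-\gamma+2b/a)$ is left fixed by every step of~\eqref{eq:QD}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence of $\QD$-learning has been reduced to one supermartingale and one deterministic inequality. With $N=1$, $L_t=0$ and $\bh_{i,u}=0$, the argument is a self-contained convergence proof for ordinary $Q$-learning. The network adds only the Laplacian inequalities \eqref{eq:L2}--\eqref{eq:Linf} and the term $\rho_k\bh$, and connectivity is used once, to solve~\eqref{eq:h}. Because the reference process is explicit and the comparison is pathwise, the same decomposition may be useful for the question of convergence rates raised in~\cite{KMP}, which is not addressed here.

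\end{document}
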